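# The Satisfaction–Productivity Trade-Off for Heterogeneous Users, and Where It Begins

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender that matches users to content more accurately also changes how much content gets made. For the Cournot Content Creation Competition, Yao et al. (2024) state that with a single user, greater accuracy raises equilibrium satisfaction and eventually lowers total production. For several users their evidence is numerical. We prove the trade-off for any number of users. Satisfaction is monotone in accuracy for all convex costs, because the map from recommendation scores to equilibrium traffic is firmly nonexpansive. Production eventually decreases if each user has a unique favorite creator and costs meet a mild regularity condition. Neither hypothesis can be dropped. For costs of degree $\rho>1$, we bound the accuracy at which the decrease begins and show that its worst case has a phase transition at quadratic costs. In terms of an instance size $N$, it is $\Theta(\log N)$ for $\rho>2$, $\Theta(\log^2N/\log\log N)$ for $\rho=2$, and a power of $N$, whose exponent we determine, for $1<\rho<2$.

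## 1 Introduction

Platforms for user-generated content depend on creators who decide how often to post by weighing effort against traffic. The recommender allocates that traffic, so it shapes the supply of content as well as its consumption. A change that looks good for a fixed content pool may look different once creators have reacted.

Yao et al. (2024) introduced the Cournot Content Creation Competition ($C^4$) to study this reaction. Each creator chooses a volume, and each of $m$ users is matched to content by a softmax rule with inverse temperature $\beta$. Their main result (their Theorem 2) concerns $m=1$. It states that equilibrium satisfaction $U$ increases with $\beta$, while total volume $V$ decreases beyond an unspecified $\beta_0$. They suggest that the same holds for heterogeneous users, and support this with simulations.

With one user, a larger $\beta$ favors creators according to a single ranking. With many users, a creator gains in some audiences and loses in others, and her one production decision affects them all. These effects can reverse the intuitive conclusions. For example, serving one user more accurately can lower total satisfaction.

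The single-user case also needs another look. The proof of Yao et al. reduces to traffic shares of at most $1/3$ by replacing each creator with three copies, each bearing a third of the cost. This changes the first-order condition from $xc'(x)=P(1-P)$ to $xc'(x)=P(1-P/3)$, where $P$ is the joint share of the copies, so it does not preserve the equilibrium. We show that the volume statement in fact needs an additional hypothesis. Our proofs do not rely on their theorem.

We make three contributions: (a) **on satisfaction**, we prove monotonicity for every $m$ and all convex costs, through an exact identity relating any two equilibria; (b) **on volume**, we prove eventual decrease for every $m$ under two hypotheses and show that each is needed; and (c) **on the threshold**, we give an explicit $\beta_0$ and the exact decay rate for power costs, together with matching worst-case lower bounds.

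## 2 Related Work

Most models of creator competition let creators choose a topic or a quality level (Ben-Porat and Tennenholtz, 2018; Hron et al., 2022; Jagadeesan et al., 2022). Recent work designs the allocation of attention to elicit effort (Golrezaei et al., 2026; Ohayon et al., 2026). We keep the quantity model of Yao et al. (2024) unchanged. Their paper is the closest to ours, and we know of no earlier extension of its trade-off theorem to $m>1$. In Section 6 we follow them in differentiating the equilibrium conditions.

A $C^4$ game is a family of biased lottery contests (Tullock, 1980) in which each player enters one effort in every contest. Studying a single contest through its winning probabilities is an established method (Cornes and Hartley, 2005; Fu and Wu, 2020). For several contests, Xu et al. (2022) obtain uniqueness and comparative statics from variational inequalities. Sun et al. (2023) compare uniform with contest-specific effort on semi-symmetric networks. Our monotonicity result concerns a different object, the map from biases to equilibrium winning probabilities, and needs no symmetry.

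Three tools come from elsewhere. Gao and Pavel (2017) show that the softmax map is monotone and co-coercive, and Theorem 1 is a counterpart in which supply responds strategically. Deriving eventual monotonicity from definability is a known device in stochastic games (Bolte et al., 2015). Testing a linear system against $|\xi|^{p-2}\xi$ is the standard way to prove $L^p$ dissipativity (Lumer and Phillips, 1961).

## 3 The Cournot Content Creation Competition

We recall the model of Yao et al. (2024).

1. **Creators and users.** There are $n\ge2$ creators and $m\ge1$ users. The matrix $M=(w_{ij})\in[0,1]^{n\times m}$ gives the relevance of creator $i$ to user $j$. Creator $i$ chooses a volume $x_i\ge0$ and is *active* if $x_i>0$. Her cost $c_i$ is convex and strictly increasing, with $c_i(0)=0$. It need not be differentiable.

2. **Matching.** Given scores $\theta\in\mathbb R^{n\times m}$ and a profile $x\neq0$, creator $i$ receives the share $P_{ij}$ of user $j$, where
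$$s_{ij}=\frac{e^{\theta_{ij}}}{\sum_kx_ke^{\theta_{kj}}},\qquad P_{ij}=x_is_{ij}.$$
No traffic is allocated if $x=0$. A *policy* $\boldsymbol\beta\in\mathbb R^m_{\ge0}$ uses the scores $\theta_{ij}=\beta_jw_{ij}$. A larger $\beta_j$ means less exploration for user $j$.

3. **Payoffs.** Creator $i$ earns $\sum_jP_{ij}-c_i(x_i)$. We write $\mu_i$ for her marginal traffic, and set
$$\mu_i=\sum_js_{ij}(1-P_{ij}),\qquad D_{ij}=P_{ij}(1-P_{ij}),\qquad D_i=\sum_jD_{ij}=x_i\mu_i.$$

A pure Nash equilibrium (PNE) is a profile at which no creator gains by changing her own volume.

**Research questions.** How do equilibrium satisfaction and volume respond to the policy when users disagree? How accurate must the recommender be before the two necessarily move in opposite directions?

## 4 The PNE and Its Response to the Recommender

Existence and uniqueness of the PNE is Theorem 1 of Yao et al. (2024). We need a characterization that allows inactive creators and kinked costs. Let $\partial c_i$ be the subdifferential, with $\partial c_i(0)=(-\infty,c_i'(0+)]$.

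**Lemma 1.** *A profile $x$ is a PNE if and only if $x\ne0$ and $\mu_i\in\partial c_i(x_i)$ for all $i$. For every $\theta$ there is exactly one PNE. It has at least two active creators, and every creator with $c_i'(0+)=0$ is active.*

Our first theorem says that equilibrium traffic moves with the scores. The inner product and norm on matrices are the Frobenius ones.

**Theorem 1.** *Let $P$ and $P'$ be the equilibrium traffic matrices under arbitrary scores $\theta$ and $\theta'$. Then*
$$\langle\theta'-\theta,\;P'-P\rangle\ \ge\ \|P'-P\|^2. \tag{1}$$
*If the left side vanishes, then the two equilibria coincide and all active creators have the same row in $\theta'-\theta$. The coefficient $1$ on the right is the best one valid for all games.*

Inequality (1) is the definition of a firmly nonexpansive map. It implies $\|P'-P\|\le\|\theta'-\theta\|$, whatever the costs.

The proof writes the difference of the two sides as a sum of relative-entropy terms plus $\sum_i(x_i'-x_i)(\mu_i'-\mu_i)$. The last sum is nonnegative because costs are convex. All proofs are in Appendix A.

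## 5 The Trade-Off for Heterogeneous Users

**Definition 1.** At the PNE, the satisfaction of user $j$ is $\pi_j=\sum_iw_{ij}P_{ij}$. Total satisfaction is $U=\sum_j\pi_j$, and total volume is $V=\sum_ix_i$. Perfect matching would give $U^*=\sum_j\max_iw_{ij}$.

The statement about volume uses two further notions.

**Definition 2.** Let $f(j)$ be a creator maximizing $w_{ij}$, called the *favorite* of user $j$. Put $\Delta_{kj}=w_{f(j)j}-w_{kj}$. The *gap* of the instance is $\Delta=\min_j\min_{k\ne f(j)}\Delta_{kj}$. A cost is *tame* if its graph is definable, with real parameters, in $(\mathbb R,+,\cdot,<,\exp)$.

Thus $\Delta>0$ means that favorites are unique, which holds for almost every $M$. A cost is tame if it consists of finitely many pieces, each built from arithmetic, real powers, exponentials and logarithms. Linear costs and power costs with creator-specific exponents are examples.

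**Theorem 2.** *Consider any $C^4$ game, with any number of users. Fix a baseline $\boldsymbol\alpha\in\mathbb R_{\ge0}^m$, and let $U(\beta)$, $V(\beta)$ and $x_i(\beta)$ refer to the policy $\beta_j=\alpha_j+\beta$, for $\beta\ge0$.*

1. *Any two policies satisfy*
$$\sum_j(\beta_j'-\beta_j)(\pi_j'-\pi_j)\ge\|P'-P\|^2. \tag{2}$$
*Hence $U(\beta)$ is nondecreasing. It is strictly increasing if the rows of $M$ are pairwise distinct. It is also strictly increasing if the rows are not all equal and $c_i'(0+)=0$ for all $i$.*

2. *If $\Delta>0$, then $U(\beta)\to U^*$ and $V(\beta)\to0$ as $\beta\to\infty$.*

3. *If $\Delta>0$ and the costs are tame, then there is a $\beta_0$ such that, on $[\beta_0,\infty)$, $V$ is strictly decreasing and each $x_i$ is either strictly decreasing or identically zero.*

Taking $\boldsymbol\alpha=0$ gives the many-user trade-off suggested by Yao et al. Inequality (2) also covers personalized changes: raising $\beta_j$ alone never hurts user $j$. Part 3 shows that even the creators who gain traffic eventually produce less.

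Some condition is needed for strictness in part 1. If $M=(1,1,0)^\top$ and $c_i(x)=x$, the PNE is $(1/4,1/4,0)$ for all $\beta\ge\log2$. The other restrictions in the theorem are needed as well. Call a cost *smooth* if it is $C^\infty$ with $c''>0$ on $(0,\infty)$ and $c'(0+)=0$.

**Proposition 1.** *Each of the following occurs in some $C^4$ game, with $\boldsymbol\alpha=0$ in (a)–(c).*

- *(a) $m=2$, costs are quadratic, $\Delta=0$, and $V$ is strictly increasing for all large $\beta$.*
- *(b) $m=2$, costs are smooth, $\Delta>0$, and $V(\beta+10)>2V(\beta)$ for arbitrarily large $\beta$.*
- *(c) $m=1$, costs are smooth, the entries of $M$ are not all equal, and $V(\beta')>V(\beta)$ for arbitrarily large pairs $\beta<\beta'$.*
- *(d) $m=2$, and raising $\beta_1$ alone strictly lowers $U$.*

By (a) and (b), neither hypothesis of Theorem 2(3) can be removed, even with two users. By (c), the single-user volume statement of Yao et al. fails in its stated generality.

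## 6 Finding the Onset of the Trade-Off

Theorem 2 does not say how large $\beta_0$ is. We answer this for the cost family used in the experiments of Yao et al. Throughout this section all users share one $\beta$, the gap $\Delta$ is positive, and
$$c_i(x)=\kappa_ix^\rho/\rho,\qquad\rho>1.$$
We measure the size of an instance by
$$\kappa=\frac{\max_i\kappa_i}{\min_i\kappa_i},\qquad N=nm\kappa,\qquad\Lambda=\log(2N).$$

### 6.1 An Explicit Threshold

For $p\ge2$ define
$$\sigma_p=\max_{0\le t\le1}\frac{(1+t)(1-t^{p-1})}{1+t^p}. \tag{3}$$
We have $\sigma_2=1$. For $p>2$ the maximum exceeds $1$ and is attained in $(0,1)$, where the ratio is strictly increasing in $p$. So $\sigma_p$ increases continuously and strictly, with limit $2$.

**Theorem 3.** *Choose any $p\ge\max(2,\rho)$ with $\sigma_p<\rho$, for example $p=\max(2,\rho)$, and let*
$$\beta_0=\frac{12\rho\,(\Lambda+p)\,(\kappa n^{\rho-1})^{1/p}}{(\rho-\sigma_p)\,\Delta}.$$
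*For every $\beta>\beta_0$, the function $V$ is differentiable at $\beta$ and*
$$\left|\frac{V'(\beta)}{V(\beta)}+\frac\Delta\rho\right|\le\frac\Delta\rho\cdot\frac{\beta_0}{\beta}.$$
*In particular, $V$ is strictly decreasing on $(\beta_0,\infty)$.*

The limiting rate $\Delta/\rho$ is set by the most closely contested user. The estimates behind the theorem also show what the last gains in satisfaction cost in volume.

**Corollary 1.** *For a fixed instance, $U^*-U(\beta)=\Theta(e^{-\beta\Delta})$ and $V(\beta)=\Theta(e^{-\beta\Delta/\rho})$ as $\beta\to\infty$. For every $\lambda>0$, the welfare $U+\lambda V$ attains its maximum at a finite $\beta$, and this maximum exceeds its limit $U^*$.*

### 6.2 A Phase Transition at Quadratic Costs

The *onset* of an instance is the infimum of those $\beta\ge0$ such that $V$ is strictly decreasing on $(\beta,\infty)$. Let $T_\rho(N)$ be the supremum of $\Delta$ times the onset, over all instances with $nm\kappa\le N$. For $1<\rho<2$, let $p_\rho>2$ be the unique solution of $\sigma_p=\rho$.

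**Theorem 4.** *For fixed $\rho$, as $N\to\infty$,*
$$T_\rho(N)=\begin{cases}\Theta(\log N),&\rho>2,\\[2pt] \Theta(\log^2N/\log\log N),&\rho=2,\\[2pt] N^{1/p_\rho+o(1)},&1<\rho<2.\end{cases}$$

For the default $\rho=1.5$ of Yao et al., the exponent $1/p_\rho$ is about $0.137$.

To see why $\rho=2$ is critical, consider a creator $k$ whose traffic comes mostly from a user with another favorite $f$. Her first-order condition is roughly $\kappa_kx_k^{\rho-1}=e^{-\beta\Delta_{kj}}/x_f$. A change in $\log x_f$ therefore reaches $\log x_k$ multiplied by $-1/(\rho-1)$. If $k$ is in turn the favorite of a second user, the change travels on. Along such a chain it is damped when $\rho>2$ and amplified when $\rho<2$. Our lower bounds for $\rho\le2$ use these chains, and Theorem 3 shows that no other instance does substantially worse.

## 7 Conclusion

The trade-off between satisfaction and productivity extends to heterogeneous users. Its satisfaction side needs only convex costs. Its volume side holds for unique favorites and tame costs, and can fail if either is missing. How soon it begins depends on the curvature of the costs.

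Our explicit threshold assumes a common cost exponent above one and a common temperature. For linear costs, mixed exponents and personalized baselines, Theorem 2 provides a threshold but no bound on it. Finding such bounds remains open.

## Appendix A. Omitted Proofs

### A.1 Proofs of Lemma 1 and Theorem 1

**Characterization.** The zero profile is not a PNE, since a tiny volume would win all traffic. A profile with one active creator is not a PNE, since she could produce less. It also violates the stated condition, because her $\mu_i$ is zero and her subgradients are positive.

With at least two active creators, every payoff is concave in its own variable. The stated condition is then the first-order optimality condition. In this case every $\mu_i$ is positive, so $c_i'(0+)=0$ forces $x_i>0$.

**Existence.** Choose $X>1$ with $c_i(X)>m+c_i(1)$ for all $i$. For $0<\epsilon<1$, the game restricted to $[\epsilon,X]^n$ has continuous payoffs, each concave in its own variable. It therefore has an equilibrium $x^\epsilon$ (Rosen, 1965). Nobody plays $X$. Hence $\mu_i\le c_i'(x_i^\epsilon+)$ for all $i$, and $\mu_i\ge c_i'(x_i^\epsilon-)$ whenever $x_i^\epsilon>\epsilon$.

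On nonzero profiles, $\max_i\mu_i$ is positive, continuous and homogeneous of degree $-1$. It is bounded along $x^\epsilon$, so $x^\epsilon$ stays away from $0$. Any limit point as $\epsilon\to0$ satisfies the characterization.

**The identity.** For $a,b>0$ let $d(a,b)=a\log(a/b)-a+b$. This is nonnegative and vanishes only when $a=b$. For scalars $x,x'\ge0$ and $s,s'>0$, with $P=xs$ and $P'=x's'$, expansion gives
$$\begin{aligned}
x'd(s',s)+x\,d(s,s')&=(P'-P)\log(s'/s)-(x'-x)(s'-s),\\
x'P\,d(s',s)+xP'd(s,s')&=xx'(s'-s)^2=(P'-P)^2-(x'-x)(s'P'-sP).
\end{aligned}$$
Subtracting the second line from the first,
$$\begin{aligned}(P'-P)\log\frac{s'}s={}&(P'-P)^2+(x'-x)\big[s'(1-P')-s(1-P)\big]\\&+x'(1-P)\,d(s',s)+x(1-P')\,d(s,s').\end{aligned}$$

Take any equilibria $x$ and $x'$ for $\theta$ and $\theta'$, and sum this identity over all pairs $(i,j)$. The difference $\theta_{ij}-\log s_{ij}$ does not depend on $i$, and each column of $P'-P$ sums to zero. Therefore
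$$\begin{aligned}\langle\theta'-\theta,P'-P\rangle={}&\|P'-P\|^2+\sum_i(x_i'-x_i)(\mu_i'-\mu_i)\\&+\sum_{i,j}\Big[x_i'(1-P_{ij})\,d(s_{ij}',s_{ij})+x_i(1-P_{ij}')\,d(s_{ij},s_{ij}')\Big].\end{aligned}$$
Subdifferentials of convex functions are monotone, so every term on the right is nonnegative. This proves (1).

**Equality and uniqueness.** Suppose the left side is zero. Then $P=P'$, so the active sets agree. All shares are below $1$, because two creators are active. The last sum then forces $s_{ij}=s_{ij}'$ for every active $i$ and every $j$. It follows that $x=x'$, and that $\theta_{ij}'-\theta_{ij}$ is the same for all active $i$. Taking $\theta'=\theta$ proves uniqueness.

**Sharpness.** Let $m=1$ and $c_i(x)=x$. Near $\theta=0$, the conditions $s_i(1-P_i)=1$ give $P_i=1-(n-1)e^{-\theta_i}/\sum_ke^{-\theta_k}$. The derivative of this map at $0$ multiplies mean-zero vectors by $(n-1)/n$. So no coefficient above $n/(n-1)$ is valid for this game. Now let $n\to\infty$. ∎

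### A.2 Proof of Theorem 2

**Part 1.** Substituting $\theta_{ij}=\beta_jw_{ij}$ in (1) gives (2). Along the given path it reads
$$(\beta'-\beta)\big(U(\beta')-U(\beta)\big)\ge\|P'-P\|^2.$$
If $U(\beta')=U(\beta)$ with $\beta'\ne\beta$, Theorem 1 shows that all active creators have the same row of $M$. By Lemma 1, each of the two stated conditions rules this out.

**Part 2.** Write
$$Q_j=1-P_{f(j)j},\qquad Q=\sum_jQ_j$$
for the traffic that does not go to favorites. Since $D_{ij}\le Q_j$ for every $i$, convexity gives
$$c_i(x_i)\le x_i\mu_i=D_i\le Q\le m. \tag{4}$$
So the $x_i$ are bounded uniformly in $\beta$, and so are the $\mu_i\le c_i'(x_i+)$.

For $k\ne f=f(j)$ we have $P_{kj}=x_ks_{fj}e^{-\beta_j\Delta_{kj}}$ and $s_{fj}P_{kj}\le s_{fj}(1-P_{fj})\le\mu_f$. Hence
$$P_{kj}^2\le x_k\mu_f\,e^{-\beta_j\Delta_{kj}}. \tag{5}$$
Thus $Q\to0$, which gives $U\to U^*$. By (4), every $x_i$ tends to zero.

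**Part 3.** The structure $(\mathbb R,+,\cdot,<,\exp)$ is o-minimal (Wilkie, 1996). By the monotonicity theorem (van den Dries, 1998, Chapter 3), every function on a half-line that is definable in it is eventually constant or eventually strictly monotone.

For tame costs, "$x$ is a PNE at $\beta$" is a first-order formula in this structure. By uniqueness, each $x_i(\beta)$ is a definable function. It is nonnegative and tends to zero, so it is eventually zero or eventually strictly decreasing. Since $V>0$, at least one $x_i$ is of the second kind. ∎

### A.3 Proof of Proposition 1

**(a)** Take three creators with cost $x^2/144$ and relevance row $(1,0)$, and three with cost $x^2/9$ and row $(1/2,1)$. Put $\epsilon=e^{-\beta/2}$. If the members of the two groups produce $x$ and $y$ respectively, the equilibrium conditions are
$$\frac{x^2}{72}=\frac29-\frac{y\epsilon}{9x}+O(\epsilon^2),\qquad\frac{2y^2}9=\frac29+\frac{y\epsilon}{3x}+O(\epsilon^2).$$
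They are analytic near $(x,y,\epsilon)=(4,1,0)$, where the Jacobian in $(x,y)$ is diagonal and invertible. The implicit function theorem gives an analytic solution
$$x=4-\epsilon/4+O(\epsilon^2),\qquad y=1+3\epsilon/16+O(\epsilon^2).$$
By Lemma 1 this is the PNE. So $V=15-3\epsilon/16+O(\epsilon^2)$ is analytic in $\epsilon$, and is strictly increasing in $\beta$ for large $\beta$.

**An interpolation step for (b) and (c).** Consider a sequence of pairs of points $(x,\mu),(x',\mu')$ in $(0,\infty)^2$ that tend to the origin and satisfy $(x'-x)(\mu'-\mu)>0$. Pass to a subsequence in which each pair lies strictly below the previous one in both coordinates. All the points then lie on the graph of a $C^\infty$ function on $(0,\infty)$ with positive derivative and limit $0$ at $0$. Its integral is a smooth cost with $c'(x)=\mu$ at every point. One subsequence can serve finitely many creators at once.

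**(b)** Let the columns of $10M$ be $(10,7,0)^\top$ and $(0,10,5)^\top$, and write $\beta=10\tau$. For large integers $t$, prescribe
$$x=(e^{-2t},e^{-2t},e^{-t})\ \text{ at }\tau=t,\qquad x'=(e^{-2t-1},e^{-2t-6},e^{-t+1})\ \text{ at }\tau=t+1.$$
In both profiles, $P_{21},P_{32},P_{31},P_{12}$ have orders $e^{-3t},e^{-4t},e^{-9t},e^{-10t}$. Therefore $\mu_1\sim x_2e^{-3\tau}/x_1^2$, $\mu_2\sim e^{-3\tau}/x_1$ and $\mu_3\sim e^{-5\tau}/x_2$. That is,
$$\mu\sim(e^{-t},e^{-t},e^{-3t}),\qquad\mu'\sim(e^{-t-7},e^{-t-2},e^{-3t+1}).$$
For large $t$, each $x_i$ moves in the same direction as $\mu_i$. The interpolation step and Lemma 1 give smooth costs for which these profiles are the equilibria along a subsequence. Along it, $V(10t+10)/V(10t)\to e>2$.

**(c)** Let $M=(1,1,1,0)^\top$, and give the first three creators the cost $x^2/2$. Prescribe a volume $z$ and a share $P$ for the fourth. The first three satisfy their equilibrium conditions at $x=\sqrt{(1-P)(2+P)}/3$. The share $P$ is realized when $e^\beta=z(1-P)/(3xP)$. Then
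$$\mu_4=P(1-P)/z,\qquad V=z+\sqrt{2-P-P^2}.$$
Take $(z,P)=(\epsilon+\epsilon^3,2\epsilon^2)$ and $(z',P')=(\epsilon,\epsilon^2)$, with $\epsilon\to0$. Then $\mu_4\sim2\epsilon$ and $\mu_4'\sim\epsilon$, so the interpolation step supplies $c_4$. We have $\beta\to\infty$ and $\beta'-\beta\to\log2$, while
$$V(\beta')-V(\beta)=\epsilon^2/(2\sqrt2)+O(\epsilon^3)>0.$$

**(d)** Take two creators with costs $3x/8$ and $x^2/48$. Let $w_{11}-w_{21}=a\in(0,1/7)$ and $w_{12}-w_{22}=-1$. At $\boldsymbol\beta=0$ the PNE is $(1,3)$, so $P_{11}=P_{12}=1/4$.

Since $D_1=D_2$, the log-ratio $r=\log(x_1/x_2)$ satisfies $r=\frac12\log D_1+\text{const}$. Implicit differentiation in $\beta_1$ at $0$ gives $\dot r=(a+2\dot r)/8$, so $\dot r=a/6$. Thus
$$\frac{\partial U}{\partial\beta_1}=\frac3{16}\big[a(a+\dot r)-\dot r\big]=\frac{a(7a-1)}{32}<0.\qquad∎$$

### A.4 Proofs of Theorem 3 and Corollary 1

With power costs all creators are active. In the variables $y_i=\log x_i$, the equilibrium conditions are
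$$\rho y_i+\log\kappa_i=\log D_i(y,\beta).$$
Let $G$ be the Jacobian of $(\log D_i)_i$ with respect to $y$. Then
$$D_i(G\xi)_i=\sum_j(1-2P_{ij})\sum_{k\ne i}P_{ij}P_{kj}(\xi_i-\xi_k). \tag{6}$$
In particular, $G\mathbf1=0$. Wherever $\rho I-G$ is invertible, the implicit function theorem and Lemma 1 show that the PNE is differentiable in $\beta$, with
$$(\rho I-G)\dot y=\partial_\beta\log D. \tag{7}$$
Here $\partial_\beta$ is taken at fixed $y$. Put $S=\sum_iD_i$, and use the weighted norm $\|\xi\|_p^p=\sum_iD_i|\xi_i|^p/S$.

We first bound the operator in (7), then the traffic to non-favorites, and then the right side of (7).

**Lemma 2.** *For all $p\ge2$ and $\xi\in\mathbb R^n$, we have $\|(\rho I-G)\xi\|_p\ge(\rho-\sigma_p-5Q)\|\xi\|_p$.*

*Proof.* Let $\psi(a)=|a|^{p-2}a$. We claim that
$$(\psi(a)+\psi(b))(a-b)\le\sigma_p(|a|^p+|b|^p). \tag{8}$$
If $|a|\le|b|$, the left side is nonpositive. Otherwise scale so that $a=1$. For $b=-t\le0$, the claim follows from (3). For $b=t\ge0$, the left side is at most $1-t^2\le\sigma_p$.

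By (6),
$$\sum_iD_i\psi(\xi_i)(G\xi)_i=\sum_j\sum_{\{i,k\}}P_{ij}P_{kj}\,E_{ikj},$$
where the inner sum is over unordered pairs and
$$E_{ikj}=\big[(1-2P_{ij})\psi(\xi_i)-(1-2P_{kj})\psi(\xi_k)\big](\xi_i-\xi_k).$$
We bound $E_{ikj}$ using $(|a|^{p-1}+|b|^{p-1})(|a|+|b|)\le2(|a|^p+|b|^p)$.

- If $k=f(j)$, both $1-2P_{ij}$ and $-(1-2P_{kj})$ lie within $2Q$ of $1$. By (8), $E_{ikj}\le(\sigma_p+4Q)(|\xi_i|^p+|\xi_k|^p)$.
- If neither index is $f(j)$, then $E_{ikj}\le2(|\xi_i|^p+|\xi_k|^p)\le(\sigma_p+1)(|\xi_i|^p+|\xi_k|^p)$.

For fixed $i$ and $j$, the pairs containing $i$ have total weight $D_{ij}$. If $i\neq f(j)$, those of the second kind have weight $P_{ij}(Q_j-P_{ij})\le QD_{ij}$. Hence
$$\sum_iD_i\psi(\xi_i)\big((\rho I-G)\xi\big)_i\ge(\rho-\sigma_p-5Q)\sum_iD_i|\xi_i|^p.$$
Hölder's inequality completes the proof. ∎

On the pairs $(k,j)$ with $k\ne f(j)$, define the excess gap $\delta_{kj}=\Delta_{kj}-\Delta\ge0$ and the probability distribution $\nu_{kj}=P_{kj}/Q$. Write $\|\delta\|$ for the $L^p(\nu)$ norm of $\delta$.

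**Lemma 3.** *We always have $Q\le N^2e^{-\beta\Delta}$. If $\beta\Delta\ge2\Lambda$, then $Q\le1/4$ and*
$$Q\ge\frac{e^{-\beta\Delta}}{4\kappa},\qquad S\ge Q,\qquad\|\delta\|\le\frac{2(\Lambda+p)}\beta.$$

*Proof.* Since $\kappa_lx_l^\rho=D_l\le Q$ for every $l$, we have
$$x_i\mu_k=\kappa_kx_ix_k^{\rho-1}\le\kappa Q\quad\text{for all }i,k.$$
So (5) gives $P_{kj}^2\le\kappa Qe^{-\beta\Delta_{kj}}$. Summing square roots yields $Q\le nm(\kappa Qe^{-\beta\Delta})^{1/2}$. This proves both upper bounds on $Q$.

Now let $\beta\Delta\ge2\Lambda$. Take a pair with $\Delta_{kj}=\Delta$, and let $f=f(j)$. Then
$$\kappa Q\ge x_f\mu_k\ge x_fs_{kj}(1-P_{kj})=e^{-\beta\Delta}P_{fj}(1-P_{kj})\ge e^{-\beta\Delta}/4.$$
The bound $S\ge Q$ follows from $D_{f(j)j}\ge Q_j/2$ and $D_{kj}\ge P_{kj}/2$ for $k\ne f(j)$.

Combining the bound on $P_{kj}^2$ with $e^{-\beta\Delta}\le4\kappa Q$ gives $\nu_{kj}\le2\kappa e^{-\beta\delta_{kj}/2}$. Therefore $\nu(\beta\delta>u)\le e^{\Lambda-u/2}$. So $\beta\delta$ is stochastically dominated by $2\Lambda+2E$, where $E$ is a standard exponential variable. The $L^p$ norm of $E$ is $\Gamma(p+1)^{1/p}\le p$. ∎

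**Lemma 4.** *Let $h_i=\Delta+\partial_\beta\log D_i$. If $p\ge2$ and $\beta\Delta\ge2\Lambda$, then $\|h\|_p\le6(\Lambda+p)/\beta$.*

*Proof.* Put $R_j=\sum_kP_{kj}\Delta_{kj}$, so that $R_j\le Q(\Delta+\|\delta\|)$. We have $\partial_\beta P_{ij}=P_{ij}(R_j-\Delta_{ij})$. Thus $h_i$ is the average, with weights $D_{ij}/D_i$, of
$$h_{ij}=\Delta+\frac{1-2P_{ij}}{1-P_{ij}}(R_j-\Delta_{ij}).$$
For $i\ne f(j)$ the fraction lies in $[1-2Q,1]$, so
$$|h_{ij}|\le\delta_{ij}+Q\|\delta\|+3Q\Delta. \tag{9}$$
For $i=f(j)$, define $\delta_{ij}=\sum_{k\ne i}P_{kj}\delta_{kj}/Q_j$. Then $h_{ij}=2Q_j\Delta-(1-2Q_j)\delta_{ij}$, so (9) holds in this case too.

By Jensen's inequality for the terms with $i=f(j)$,
$$\sum_{i,j}D_{ij}\delta_{ij}^p\le2\sum_j\sum_{k\ne f(j)}P_{kj}\delta_{kj}^p=2Q\|\delta\|^p\le2S\|\delta\|^p.$$
Jensen's and Minkowski's inequalities now give
$$\|h\|_p\le(2^{1/p}+Q)\|\delta\|+3Q\Delta\le2\|\delta\|+3Q\Delta.$$
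Finally, $Q\beta\Delta\le\frac14\beta\Delta\,e^{2\Lambda-\beta\Delta}\le\Lambda/2$. Lemma 3 gives the claim. ∎

**Proof of Theorem 3.** Let $\gamma=\rho-\sigma_p\in(0,\rho)$ and $\beta>\beta_0$. Then $\beta\Delta\ge2\Lambda+1/\gamma$, so Lemma 3 gives $Q\le e^{-1/\gamma}/4\le\gamma/10$. By Lemma 2, $\rho I-G$ is invertible, and its inverse has norm at most $2/\gamma$.

Put $\xi=\dot y+(\Delta/\rho)\mathbf1$. By (7), $(\rho I-G)\xi=h$. Lemma 4 then gives $\|\xi\|_p\le12(\Lambda+p)/(\gamma\beta)$.

It remains to pass from the weights $D_i$ to the weights $x_i$. Since $p\ge\rho$, Jensen's and Hölder's inequalities give
$$\left|\frac{V'}V+\frac\Delta\rho\right|\le\sum_i\frac{x_i}V|\xi_i|\le\Big(\sum_i\frac{x_i}V|\xi_i|^{p/\rho}\Big)^{\rho/p}\le\Big(n^{\rho-1}\sum_i\frac{x_i^\rho}{V^\rho}|\xi_i|^p\Big)^{1/p}.$$
Moreover, $x_i^\rho/V^\rho\le x_i^\rho/\sum_kx_k^\rho\le\kappa D_i/S$. The right side is therefore at most
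$$(\kappa n^{\rho-1})^{1/p}\|\xi\|_p\le\frac\Delta\rho\cdot\frac{\beta_0}\beta.\qquad∎$$

**Proof of Corollary 1.** Lemma 3 gives $Q=\Theta(e^{-\beta\Delta})$. We have $\Delta Q\le U^*-U\le Q$. For large $\beta$ we also have $Q\le S=\sum_i\kappa_ix_i^\rho\le nQ$. These bounds give both rates.

Since $\rho>1$, the welfare exceeds $U^*$ for large $\beta$ and tends to $U^*$. It is continuous, because $P$ is continuous by Theorem 1 and $x_i=(D_i/\kappa_i)^{1/\rho}$. So it attains its maximum. ∎

### A.5 Proof of Theorem 4

**Upper bounds.** We apply Theorem 3. For $\rho\ge2$ take $p=\rho\Lambda$, so that $(\kappa n^{\rho-1})^{1/p}\le e$.

- If $\rho>2$, then $\rho-\sigma_p\ge\rho-2$, and $\beta_0\Delta=O(\Lambda)$.
- If $\rho=2$, put $a=(\log p)/(4p)$. For each $t\in[0,1]$, either $t\le1-a$ or $t^{p-1}\ge e^{-2ap}=p^{-1/2}\ge a$. Hence $\sigma_p\le1+\max_t(t-t^{p-1})\le2-a$, and $\beta_0\Delta=O(\Lambda^2/\log\Lambda)$.

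For $\rho<2$, every fixed $p\in[2,p_\rho)$ gives $\beta_0\Delta=O(N^{1/p}\log N)$. Letting $p\uparrow p_\rho$ gives the stated exponent.

**Lower bound for $\rho>2$.** Take one user and two creators. Give the favorite the cost coefficient $\kappa=N/2$, and the other creator the coefficient $1$. If $P$ is the favorite's share, then $D_1=D_2=P(1-P)$. So $P/(1-P)=\kappa^{-1/\rho}e^{\beta\Delta}$, and $V$ is proportional to $(P(1-P))^{1/\rho}$. Thus $V$ increases until $\beta\Delta=(\log\kappa)/\rho$.

**Chain instances.** The other two lower bounds share a construction, indexed by an odd integer $L\to\infty$. Its parameters are $\epsilon=e^{-\ell}\in(0,1)$, target volumes $x_0,\dots,x_L>0$, and a number $B$ such that
$$L+L\ell+\max_i|\log x_i|=o(B).$$
There are creators $0,\dots,L$ and users $1,\dots,L$. Put $\beta^*=3B$ and $g_j=j\ell+\log(x_j/x_{j-1})$. Let
$$w_{j-1,j}=1,\qquad w_{jj}=1-(B+g_j)/\beta^*,$$
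and let all other relevances be $0$. Choose $\kappa_i=D_i/x_i^\rho$, with $D_i$ evaluated at the target profile and $\beta^*$. The target profile is then the PNE at $\beta^*$. Also, $\beta^*\Delta=(1+o(1))B$.

Write $\eta$ for any quantity of absolute value at most $e^{-B+o(B)}$, uniformly in the indices. Put $q_j=e^{-B}\epsilon^j$ for $1\le j\le L$, and $q_0=q_{L+1}=0$. By construction, $P_{jj}/P_{j-1,j}=q_j$. Every other share of user $j$ is at most $e^{-3B+o(B)}$. Consequently $Q=\eta$, and
$$\begin{aligned}
D_i&=(q_i+q_{i+1})(1+\eta),\\
(G\xi)_i&=\frac{q_i(\xi_i-\xi_{i-1})+q_{i+1}(\xi_{i+1}-\xi_i)}{q_i+q_{i+1}}+\eta\max_k|\xi_k|,\\
\beta^*\partial_\beta\log D_i&=-B-\frac{q_ig_i+q_{i+1}g_{i+1}}{q_i+q_{i+1}}+\eta.
\end{aligned}$$
The first line bounds the size of the instance:
$$nm\kappa=O\Big(L^2\epsilon^{-L}\big(\max_ix_i/\min_ix_i\big)^\rho\Big). \tag{10}$$

Suppose that a vector $\zeta$ with $\max_i|\zeta_i|\le e^{o(B)}$ solves
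$$\rho\zeta_0=r_1,\qquad\rho(1+\epsilon)\zeta_i=r_i+\epsilon r_{i+1}\quad(0<i<L),\qquad\rho\zeta_L=r_L, \tag{11}$$
where $r_j=\zeta_j-\zeta_{j-1}-g_j$. Then $v=\zeta-(B/\rho)\mathbf1$ satisfies $(\rho I-G)v=\beta^*\partial_\beta\log D+\eta$.

Lemma 2 with $p=2$ shows that (7) applies and that $\|\beta^*\dot y-v\|_2=\eta$. Each weight $D_i/S$ is at least $e^{-o(B)}$, so the error is $o(1)$ uniformly over coordinates. Hence
$$\beta^*\frac{V'(\beta^*)}{V(\beta^*)}=-\frac B\rho+\sum_i\frac{x_i}V\zeta_i+o(1). \tag{12}$$
Whenever this is positive, $\Delta$ times the onset is at least $(1+o(1))B$.

**Lower bound for $1<\rho<2$.** Let $p=p_\rho$, and let $t\in(0,1)$ attain the maximum in (3). Choose
$$\epsilon=t^p,\qquad x_i=1,\qquad B=t^{-L}/L^2.$$
Then $g_j=j\ell$. The equation $\sigma_p=\rho$ rearranges to
$$\epsilon\big(1+(\rho+1)t\big)=t(t-\rho+1). \tag{13}$$
In particular, $t>\rho-1$.

The interior equations in (11) have characteristic polynomial $\epsilon z^2-(\rho-1+\epsilon(\rho+1))z-1$. By (13), one root is $z_-=-1/t$. The other is $z_+=t^{1-p}$, which exceeds $|z_-|$ because $p>2$. Substitution shows that the interior equations are solved by
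$$\frac{\zeta_i}\ell=-\frac1\rho\Big(i+\frac1\rho+\frac\epsilon{1+\epsilon}\Big)+Az_-^i+Cz_-^Lz_+^{i-L}$$
for any $A$ and $C$. The two boundary equations become
$$\begin{aligned}
A(\rho+1+1/t)+C(z_-/z_+)^L(\rho+1-z_+)&=-\frac1{1+\epsilon},\\
A(\rho-1-t)+C(\rho-1+1/z_+)&=\frac{\epsilon\,z_-^{-L}}{1+\epsilon}.
\end{aligned}$$
As $L\to\infty$, this system tends to an invertible triangular one. Its solution converges to a limit with $A_\infty<0$ and, since $t>\rho-1$, with $C_\infty<0$. Thus $\max_i|\zeta_i|=O(t^{-L})$, and
$$\frac1{\ell z_-^L}\sum_i\zeta_i\ \longrightarrow\ \frac{A_\infty}{1+t}+\frac{C_\infty}{1-1/z_+}<0.$$

Since $L$ is odd, $z_-^L=-t^{-L}$. The average of the $\zeta_i$ is therefore at least a positive constant times $t^{-L}/L=LB$. So (12) is positive for large $L$.

By (10), the size of the instance is $O(L^2t^{-pL})$. Taking the largest odd $L$ for which this bound is at most $N$ gives $T_\rho(N)\ge N^{1/p-o(1)}$.

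**Lower bound for $\rho=2$.** Choose $\epsilon=L^{-2}$, $H=L\ell$ and $B=LH$. Set $\log x_i=H$ for even $i$, $\log x_i=0$ for odd $i<L$, and $\log x_L=2H$. Then $g_j=j\ell+(-1)^jH$ for $j<L$, and $g_L=2H$.

First replace $\epsilon$ by $0$ in (11), keeping the $g_j$. The system becomes
$$3\zeta_0-\zeta_1=-g_1,\qquad\zeta_i+\zeta_{i-1}=-g_i\quad(1\le i\le L).$$
By forward substitution, the inverse of its matrix has norm $O(L)$ as an operator on $\ell^\infty$. The solution has $\zeta_1=-g_1/2$ and $\zeta_i-\zeta_{i-2}=g_{i-1}-g_i$. This difference equals $2H-\ell$ for odd $i$ with $3\le i<L$, and is $O(H)$ for $i=L$. So
$$\zeta_L=LH+O(H),\qquad\max_i|\zeta_i|=O(LH).$$

Restoring $\epsilon$ changes the matrix by $O(L^{-2})$ in operator norm, and the right side by $O(L^{-2}H)$. The system remains invertible, and its solution changes by $O(L)\cdot O(L^{-2})\cdot O(LH)=O(H)$. Since $\sum_{i<L}x_i/V\le Le^{-H}$, expression (12) equals $LH/2+O(H)$, which is positive for large $L$.

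By (10), $\log(nm\kappa)=O(L\log L)$, while $B=2L^2\log L$. Choosing an odd $L$ close to a sufficiently small constant times $\log N/\log\log N$ gives $T_2(N)=\Omega(\log^2N/\log\log N)$. ∎
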